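# A short convergence proof, and a correction, for a derivative-free trust-region method for Low Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwertner and Sobral proposed a derivative-free trust-region method for minimizing the minimum of finitely many smooth functions over a closed convex set. We give a short, self-contained analysis of the method, based on one lemma about a single iteration. Their global convergence theorem has three statements. We prove the first and the third in full. The second is false as printed, as we show with two linear functions on a rectangle. We prove that it holds except in one configuration on the boundary of the feasible set, which is the configuration of our example. Weak criticality of accumulation points and the worst-case iteration bound follow with no additional hypothesis.

## 1 Introduction

This note concerns the Low Order-Value Optimization (LOVO) problem [1]

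$$\min_{x\in\Omega} f_{\min}(x),\qquad f_{\min}(x)=\min\{f_1(x),\dots,f_r(x)\}.$$

The set $\Omega\subset\mathbb R^n$ is nonempty, closed and convex. The components $f_i$ are smooth, but only their values can be computed. Stationarity for $f_i$ is measured by

$$\chi_i(x)=\|P_\Omega(x-\nabla f_i(x))-x\|,$$

where $P_\Omega$ is the projection onto $\Omega$.

Andreani, Martínez and Martínez [2] applied trust regions to LOVO problems with derivatives. Schwertner and Sobral [3] combined their approach with the derivative-free methods of [4, 5]. The resulting algorithm generates points $x_k$ and indices $i_k$ with $f_{i_k}(x_k)=f_{\min}(x_k)$. Write $\pi_k^f=\chi_{i_k}(x_k)$ and $\mathcal J(i)=\{k: i_k=i\}$. The main convergence theorem, [3, Theorem 3.9], asserts the following.

- **(S1)** If the acceptance threshold $\eta$ is zero, then $\liminf_k\pi_k^f=0$, and $\liminf_{k\in\mathcal J(i)}\pi_k^f=0$ for some $i$.
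- **(S2)** If $\eta>0$ and $\mathcal J(i)$ is infinite, then $\lim_{k\in\mathcal J(i)}\pi_k^f=0$.
- **(S3)** Every accumulation point $x_*$ of $\{x_k\}_{k\in\mathcal J(i)}$ satisfies $f_i(x_*)=f_{\min}(x_*)$.

The proof in [3] uses eight preliminary results, several of which defer to [4, 5]. It shows that the sampling radius tends to zero, studies the limit of the stationarity measure of the models, and then passes to the true measure. The analysis of Hough and Roberts [6, Section 3.1] for $r=1$ also begins by driving the radius to zero. Both obtain the full limit by comparing two interlaced subsequences. Our proof needs none of these steps.

The theorem cannot be proved exactly as printed, because **(S2) is false**. Our contributions are the following.

- We prove (S1) for every $\eta\ge0$, and we prove (S3).
- We prove that (S2) can fail only if the iterates accumulate at a boundary point where a second selected component is stationary with nonzero gradient. In particular, (S2) holds for unconstrained problems.
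- We give a run of the algorithm in which (S2) does fail.
- We recover at full strength the weak criticality results [3, Corollaries 3.11 and 3.12], whose proofs there use (S2), and the iteration bound [3, Theorem 4.5].

The estimates in our lemma are standard; see [3, Lemmas 3.2 and 4.2], [5, Lemma 1] and [6, Lemmas 3.4–3.6]. We state them in terms of the true stationarity measure, as Chaudhry and Scheinberg [7, Lemma 2.4] do for one unconstrained function. The argument for (S1) and the iteration count are the usual ones for trust regions. Bounding the distance travelled by the decrease in the objective is also classical [8], [9, Theorem 4.6]. What we add is an induction that controls the selected index together with the iterate, by means of inequality (7) below.

Section 2 recalls the method. Sections 3 and 4 treat convergence and complexity, Section 5 gives the counterexample, and Section 6 concludes.

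**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\overline B(x,R)$ for the closed ball. An accumulation point is the limit of a subsequence.

## 2 The derivative-free trust-region LOVO algorithm

The setting is that of [3]. The set of *active* indices at $x$ is $\mathcal I_{\min}(x)=\{i: f_i(x)=f_{\min}(x)\}$.

**Assumption 2.1.** Each $f_i$ is continuously differentiable on $\mathbb R^n$, and each $\nabla f_i$ is $L$-Lipschitz on a sufficiently large bounded open set $\mathcal X$.

Here "sufficiently large" means that $\mathcal X$ contains the balls $\overline B(x_k,\delta_k)$ and the trial segments $[x_k,x_k+d_k]$ introduced below. This is how the assumption is used in [3, Lemmas 3.1 and 3.2].

**Assumption 2.2.** There is $M\in\mathbb R$ such that $f_{\min}\ge M$ on $\Omega$.

The projection $P_\Omega$ is non-expansive, so each $\chi_i$ is continuous. A point $x\in\Omega$ is *stationary for $f_i$* if $\chi_i(x)=0$, or equivalently if

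$$\nabla f_i(x)^T(y-x)\ge0\quad\text{for all }y\in\Omega. \tag{1}$$

It is *weakly critical* [1] if it is stationary for $f_i$ for some $i\in\mathcal I_{\min}(x)$.

### 2.1 Trust-region framework

Iteration $k$ starts with a point $x_k\in\Omega$, an index $i_k\in\mathcal I_{\min}(x_k)$, a sampling radius $\delta_k$ and a trust-region radius $\Delta_k$. The model of $f_{i_k}$ and its stationarity measure are

$$m_k(x_k+d)=b_k+g_k^Td+\tfrac12d^TH_kd,\qquad \pi_k=\|P_\Omega(x_k-g_k)-x_k\|,$$

with $H_k$ symmetric.

**Assumption 2.3.** There is $\kappa_g>0$ such that $\|\nabla f_{i_k}(x)-\nabla m_k(x)\|\le\kappa_g\delta_k$ for all $k$ and all $x\in\overline B(x_k,\delta_k)$.

A trial step $d_k$ satisfies $x_k+d_k\in\Omega$ and $\|d_k\|\le\Delta_k$. It is judged by

$$\mathrm{pred}_k=m_k(x_k)-m_k(x_k+d_k),\qquad \rho_k=\frac{f_{\min}(x_k)-f_{\min}(x_k+d_k)}{\mathrm{pred}_k}.$$

**Assumption 2.4.** There is $\theta>0$ such that every trial step satisfies

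$$\mathrm{pred}_k\ge\theta\pi_k\min\Big\{\frac{\pi_k}{1+\|H_k\|},\,\Delta_k,\,1\Big\}.$$

These four assumptions are in force throughout.

### 2.2 Algorithm

**Algorithm 1** (Schwertner and Sobral [3]). The data are $x_0\in\Omega$, $i_0\in\mathcal I_{\min}(x_0)$, an integer $\Gamma_{\max}\ge1$, and

$$\beta>0,\quad 0<\delta_0\le\Delta_0,\quad 0<\tau_1\le\tau_2<1\le\tau_3\le\tau_4,\quad 0\le\eta<\eta_1<1,\quad \eta_2\ge\eta_1 .$$

Start with $\Gamma=0$. For $k=0,1,\dots$, build $m_k$ and do the following.

1. *Criticality.* If $\delta_k>\beta\pi_k$, keep the point and the index, set $\delta_{k+1}=\tau_1\delta_k$, pick $\Delta_{k+1}\in[\tau_1\Delta_k,\tau_2\Delta_k]$, and skip Steps 2 and 3.
2. *Acceptance.* Compute a trial step $d_k$. If $\rho_k\ge\eta$, set $x_{k+1}=x_k+d_k$ and pick $i_{k+1}\in\mathcal I_{\min}(x_{k+1})$. Otherwise keep the point and the index. If $\rho_k\ge\eta_1$, reset $\Gamma$ to $0$.
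3. *Radii.* Multiply both radii by the first factor that applies:
   - $\tau_4$, if $i_{k+1}\ne i_k$ and $\Gamma\le\Gamma_{\max}$, in which case $\Gamma$ increases by one;
   - $\tau_1$, if $\rho_k<\eta_1$;
   - $\tau_3$, if $\rho_k>\eta_2$ and $\|d_k\|=\Delta_k$;
   - $1$, otherwise.

An iteration that reaches Step 2 has $\pi_k\ge\delta_k/\beta>0$, so $\mathrm{pred}_k>0$ and $d_k\ne0$. We call it *accepted* if $\rho_k\ge\eta$, and *successful* if $\rho_k\ge\eta_1$. Only accepted iterations change the point or the index, and $f_{\min}(x_k)$ is nonincreasing.

We use three facts about the radii, which can be read off the algorithm.

- **(R1)** For all $k$, we have $\delta_k\le\Delta_k$ and $\tau_1\Delta_k\le\Delta_{k+1}\le\tau_4\Delta_k$.
- **(R2)** A successful iteration has $\Delta_{k+1}\ge\Delta_k$.
- **(R3)** In a block of consecutive iterations with no success, all but at most $\Gamma_{\max}+1$ have $\Delta_{k+1}\le\tau_2\Delta_k$. Indeed, $\Gamma$ is never reset in the block, and each exception requires $\Gamma\le\Gamma_{\max}$ and increases $\Gamma$.

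## 3 Convergence analysis

We first describe one iteration away from stationarity. Put $\kappa_H=2\kappa_g+L+1$.

**Lemma 3.1.** *Given $\epsilon>0$, let*

$$p=\frac{\epsilon}{1+\kappa_g\beta},\qquad \sigma=\min\Big\{1,\ \beta p,\ \frac{p}{\kappa_H},\ \frac{(1-\eta_1)\theta p}{\kappa_H}\Big\}.$$

*Suppose that $\pi_k^f\ge\epsilon$.*

*(a) If iteration $k$ is accepted, then $f_{\min}(x_k)-f_{\min}(x_{k+1})\ge\rho_k\theta p\min\{\Delta_k,\sigma\}$.*

*(b) If $\Delta_k\le\sigma$, then iteration $k$ is successful.*

*Proof.* For $\|d\|=\delta_k$, Assumptions 2.1 and 2.3 give

$$\|H_kd\|=\|\nabla m_k(x_k+d)-\nabla m_k(x_k)\|\le(2\kappa_g+L)\delta_k,$$

so $1+\|H_k\|\le\kappa_H$. Since $P_\Omega$ is non-expansive, Assumption 2.3 also gives

$$p+\kappa_g\beta p=\epsilon\le\pi_k^f\le\pi_k+\kappa_g\delta_k. \tag{2}$$

If Step 2 is reached, then $\delta_k\le\beta\pi_k$, and (2) yields $\pi_k\ge p$. By Assumption 2.4,

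$$\mathrm{pred}_k\ge\theta p\min\{\Delta_k,\sigma\}, \tag{3}$$

which proves (a).

Now let $\Delta_k\le\sigma$. Then $\delta_k\le\beta p$, so (2) yields $\pi_k\ge p\ge\delta_k/\beta$, and Step 2 is reached. Since $i_k$ is active at $x_k$,

$$\begin{aligned}
f_{\min}(x_k)-f_{\min}(x_k+d_k)&\ge f_{i_k}(x_k)-f_{i_k}(x_k+d_k)\\
&\ge-\nabla f_{i_k}(x_k)^Td_k-\tfrac12L\Delta_k^2\\
&\ge\mathrm{pred}_k-\big(\kappa_g+\tfrac12\|H_k\|+\tfrac12L\big)\Delta_k^2\\
&\ge\mathrm{pred}_k-\kappa_H\Delta_k^2 .
\end{aligned}$$

By the choice of $\sigma$ and (3), $\kappa_H\Delta_k^2\le(1-\eta_1)\theta p\Delta_k\le(1-\eta_1)\,\mathrm{pred}_k$. Hence $\rho_k\ge\eta_1$. ∎

The next definition names the only obstruction to (S2).

**Definition 3.2.** A component $f_j$ is *blocked* at $x\in\Omega$ if $x$ is stationary for $f_j$ and $\nabla f_j(x)^T(y-x)>0$ for some $y\in\Omega$.

This can happen only on the relative boundary of $\Omega$, because a linear function minimized at a relative interior point is constant on $\Omega$. If $x$ is stationary for $f_j$ and $f_j$ is not blocked there, then (1) shows that $\nabla f_j(x)$ is orthogonal to every difference of feasible points.

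For a given run of the algorithm, let $\mathcal I_\infty(x_*)$ be the set of indices $i$ such that $x_*$ is an accumulation point of $\{x_k\}_{k\in\mathcal J(i)}$.

**Theorem 3.3.** *Every run of Algorithm 1 has the following properties.*

*(i) For any $\eta\ge0$, $\liminf_k\pi_k^f=0$. Moreover, for some $i$, the set $\mathcal J(i)$ is infinite and $\liminf_{k\in\mathcal J(i)}\pi_k^f=0$.*

*(ii) Let $\eta>0$. If $i\in\mathcal I_\infty(x_*)$ and $x_*$ is not stationary for $f_i$, then $f_j$ is blocked at $x_*$ for some $j\in\mathcal I_\infty(x_*)\setminus\{i\}$. Consequently, whenever $\mathcal J(i)$ is infinite,*

$$\lim_{k\in\mathcal J(i)}\pi_k^f=0,$$

*unless there are $x_*$ and $j\ne i$ such that $i,j\in\mathcal I_\infty(x_*)$ and $f_j$ is blocked at $x_*$.*

*(iii) For every $x_*$, $\mathcal I_\infty(x_*)\subset\mathcal I_{\min}(x_*)$.*

*Proof.* (i) Suppose that $\pi_k^f\ge\epsilon>0$ for all $k\ge k_0$. By Lemma 3.1(b) and (R2), from then on the radius $\Delta_k$ can decrease only when it exceeds $\sigma$. So (R1) gives

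$$\Delta_k\ge\Delta_{\min}:=\min\{\Delta_{k_0},\tau_1\sigma\}\qquad(k\ge k_0). \tag{4}$$

By Lemma 3.1(a), each successful iteration $k\ge k_0$ lowers $f_{\min}$ by at least $\eta_1\theta p\Delta_{\min}$. As $f_{\min}\ge M$, there are finitely many of them. Then (R3) forces $\Delta_k\to0$, contradicting (4). Hence $\pi_k^f\to0$ along a subsequence, and one of the $r$ indices occurs infinitely often in it.

(ii) Let $\mathcal A=\{j\in\mathcal I_\infty(x_*):\chi_j(x_*)>0\}$, which contains $i$. Suppose that no $f_j$ with $j\in\mathcal I_\infty(x_*)\setminus\mathcal A$ is blocked at $x_*$. We show that the iterates become trapped near $x_*$ with indices in $\mathcal A$.

Fix $0<\epsilon<\min_{j\in\mathcal A}\chi_j(x_*)$, take $p$ and $\sigma$ from Lemma 3.1, and put $\mu=\eta\theta p>0$. By continuity and the definition of $\mathcal I_\infty(x_*)$, there are $R\in(0,\sigma]$ and $k_0$ such that, with $B=\overline B(x_*,R)$:

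- $\chi_j\ge\epsilon$ on $B$ for all $j\in\mathcal A$;
- $\|\nabla f_j(x)-\nabla f_j(x_*)\|<\mu$ for all $x\in B$ and all $j$;
- $i_k\in\mathcal I_\infty(x_*)$ whenever $k\ge k_0$ and $x_k\in B$.

The gap $e_k=f_{\min}(x_k)-f_{\min}(x_*)$ is nonincreasing and tends to zero along a subsequence. So $e_k\ge0$ and $e_k\to0$. Since $i\in\mathcal I_\infty(x_*)$, some $k\ge k_0$ satisfies

$$i_k\in\mathcal A\qquad\text{and}\qquad\mu\|x_k-x_*\|+e_k<\mu R. \tag{5}$$

Condition (5) implies $x_k\in B$ and $\pi_k^f\ge\epsilon$. To contradict (i), it therefore suffices to show that (5) passes from $k$ to $k+1$.

Nothing changes unless iteration $k$ is accepted. In that case Lemma 3.1(a) gives $\mu\min\{\Delta_k,\sigma\}\le e_k-e_{k+1}\le e_k<\mu\sigma$. The minimum is thus $\Delta_k$, and

$$\mu\|d_k\|\le e_k-e_{k+1}. \tag{6}$$

By the triangle inequality, the second condition in (5) holds at $k+1$. In particular $x_{k+1}\in B$, so $j=i_{k+1}$ lies in $\mathcal I_\infty(x_*)$. Because $j$ is active at the new point, $f_j$ has dropped at least as much as $f_{\min}$:

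$$e_k-e_{k+1}\le f_j(x_k)-f_j(x_{k+1})=-\nabla f_j(\xi)^Td_k \tag{7}$$

for some $\xi\in[x_k,x_{k+1}]\subset B$. If $j\notin\mathcal A$, then $x_*$ is stationary for $f_j$ and $f_j$ is not blocked there, so $\nabla f_j(x_*)^Td_k=0$. The right side of (7) then equals $(\nabla f_j(x_*)-\nabla f_j(\xi))^Td_k<\mu\|d_k\|$, contradicting (6). Hence $j\in\mathcal A$, which completes the induction and proves the first assertion.

For the second, suppose that $\pi_k^f\not\to0$ along $\mathcal J(i)$. The iterates lie in the bounded set $\mathcal X$, so a subsequence of $\{x_k\}_{k\in\mathcal J(i)}$ converges to a point $x_*$ with $\chi_i(x_*)>0$. The first assertion applies at this point.

(iii) Pass to the limit in $f_i(x_k)=f_{\min}(x_k)$ along a subsequence of $\mathcal J(i)$ on which $x_k\to x_*$. ∎

The theorem gives both weak criticality results of [3], with no exceptional case.

**Corollary 3.4.** *If $\eta>0$, every accumulation point of $\{x_k\}$ is weakly critical. For any $\eta\ge0$, if $\{x_k\}$ converges, then its limit is weakly critical.*

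*Proof.* At an accumulation point $x_*$, the set $\mathcal I_\infty(x_*)$ is nonempty, since there are finitely many indices. By (iii), it suffices to find $j\in\mathcal I_\infty(x_*)$ with $\chi_j(x_*)=0$. If $\eta>0$, part (ii) provides one, since being blocked includes stationarity. If $x_k\to x_*$, the index in part (i) is one, by continuity. ∎

It also gives (S2) as printed in several situations.

**Corollary 3.5.** *Statement (S2) holds in each of the following cases:*

- *$\Omega$ is an affine subspace, for instance $\mathbb R^n$;*
- *the selected index changes finitely many times, for instance when $r=1$;*
- *each accumulation point on the relative boundary of $\Omega$ has only one active index.*

*Proof.* The exception in Theorem 3.3(ii) requires an accumulation point on the relative boundary and two indices selected infinitely often. By (iii), both are active at that point. ∎

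## 4 Worst-case complexity

Counting the iterations in the proof of Theorem 3.3(i) gives the bound of [3, Theorem 4.5].

**Theorem 4.1.** *Let $K$ be the first iteration with $\pi_K^f<\epsilon$. Take $p$ and $\sigma$ from Lemma 3.1, and let $\Delta_{\min}=\min\{\Delta_0,\tau_1\sigma\}$. Then*

$$K\le\frac{\log(\Delta_0/\Delta_{\min})+N\log(\tau_4/\tau_2)}{|\log\tau_2|},\qquad N=(\Gamma_{\max}+2)\Big(1+\frac{f_{\min}(x_0)-M}{\eta_1\theta p\Delta_{\min}}\Big).$$

*In particular, for $\epsilon\le1$ and with the normalization $\kappa_g\ge1$,*

$$K=\mathcal O\big(\max\{\kappa_g,L\}\,\kappa_g^2\,\epsilon^{-2}\big).$$

*The implied constant depends only on $\theta$, $f_{\min}(x_0)-M$ and the parameters of Algorithm 1.*

*Proof.* The argument for (4), with $k_0=0$, gives $\Delta_k\ge\Delta_{\min}$ for $k\le K$. By Lemma 3.1(a), the number $s$ of successful iterations before $K$ is at most $(f_{\min}(x_0)-M)/(\eta_1\theta p\Delta_{\min})$.

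The other iterations before $K$ form at most $s+1$ blocks. By (R3), the inequality $\Delta_{k+1}\le\tau_2\Delta_k$ therefore fails for at most $s+(\Gamma_{\max}+1)(s+1)\le N$ iterations $k<K$. With (R1), this gives

$$\Delta_{\min}\le\Delta_K\le\Delta_0\,\tau_2^K\,(\tau_4/\tau_2)^N.$$

Taking logarithms proves the first bound. The second follows from $1/p=\mathcal O(\kappa_g/\epsilon)$, $1/\Delta_{\min}=\mathcal O(\kappa_H\kappa_g/\epsilon)$ and $\kappa_H=\mathcal O(\max\{\kappa_g,L\})$. ∎

## 5 A counterexample

We now show that the exception in Theorem 3.3(ii) cannot be removed. The models in the example are exact, and every iterate has a unique active index.

**Proposition 5.1.** *Let $0<\gamma\le1/3$ and*

$$\Omega=[-1,1]\times[0,1],\qquad f_1(u,v)=v,\qquad f_2(u,v)=v+\gamma u.$$

*Take $\beta=\tau_1=\tau_2=1/2$, $\tau_3=\tau_4=1$, and any admissible $\eta>0$, $\eta_1$, $\eta_2$ and $\Gamma_{\max}$. Then Algorithm 1 has a run satisfying Assumptions 2.1–2.4 in which $\mathcal J(2)$ is infinite and*

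$$\lim_{k\in\mathcal J(2)}\pi_k^f=\gamma>0.$$

*Proof.* Use the models $m_k=f_{i_k}$. Assumptions 2.1–2.3 are then immediate, $\pi_k=\pi_k^f$, and every trial step has $\rho_k\ge1$. The active index is $1$ when $u>0$ and $2$ when $u<0$.

For $\ell=0,1,\dots$, put $t=\gamma2^{-\ell-2}$, so that $4t\le\gamma$. The run is given by the table, with $\delta_k=\Delta_k=(1+3\gamma)t$ in all three rows.

| $k$ | $x_k$ | $i_k$ | $\pi_k$ | $d_k$ | $\mathrm{pred}_k$ |
|---|---|---|---|---|---|
| $3\ell$ | $(2\gamma t,\,4t)$ | $1$ | $4t$ | $(-3\gamma t,\,-t)$ | $t$ |
| $3\ell+1$ | $(-\gamma t,\,3t)$ | $2$ | $\sqrt{\gamma^2+9t^2}$ | $(2\gamma t,\,-t)$ | $(1-2\gamma^2)t$ |
| $3\ell+2$ | $(\gamma t,\,2t)$ | $1$ | $2t$ | none | none |

In the first two rows, $\delta_k\le2t\le\beta\pi_k$, so Step 2 is reached. The listed steps are feasible and satisfy $\|d_k\|\le\Delta_k$. Since $\pi_k\le\|g_k\|\le1+\gamma$, they also satisfy

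$$\mathrm{pred}_k\ge\theta\|g_k\|\Delta_k\ge\theta\pi_k\Delta_k,\qquad\theta=\frac{1-2\gamma^2}{(1+\gamma)(1+3\gamma)}, \tag{8}$$

which implies Assumption 2.4. Both steps are successful and leave the radii unchanged.

In the third row, $\delta_k>t=\beta\pi_k$, so Step 1 keeps the point and halves the radii. The result is the first row with $t/2$ in place of $t$. The table therefore describes a run, and its second row gives the limit. ∎

The iterates converge to the origin, where $f_1$ is blocked and $\chi_2=\gamma$. The origin is weakly critical, in agreement with Corollary 3.4.

**Remark 5.2.** The example locates the gap in [3]. Corollary 3.3 there bounds $\Delta_k$ from below whenever $\pi_k\ge\varepsilon$, but such a bound requires a hypothesis on the earlier iterations as well. Above, $\pi_k\ge\gamma$ on $\mathcal J(2)$ while $\Delta_k\to0$, because the radius is reduced when $f_1$ is selected. The bound enters the last inequality of [3, equation (9)], in the proof of Lemma 3.8, and the example refutes that lemma too.

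**Remark 5.3.** The steps are inexact, as Assumption 2.4 allows, but they can be almost optimal. No trial step lowers a linear model by more than $\|g_k\|\Delta_k$, and $\theta\to1$ in (8) as $\gamma\to0$.

The choice $\tau_3=\tau_4=1$ is not essential either. For arbitrary $1\le\tau_3\le\tau_4$, take $\tau_1=\tau_2=1/(2\tau_4^2)$ and divide $t$ and $\theta$ by $\tau_4$. The same table applies, with the radii in its three rows equal to $(1+3\gamma)t$ times $1$, $\tau_4$ and $\tau_4^2$.

## 6 Conclusions

The convergence and iteration complexity of the method of Schwertner and Sobral follow from one lemma and three elementary properties of the radii. Statements (S1) and (S3), the weak criticality results and the $\mathcal O(\epsilon^{-2})$ bound hold as claimed in [3]. Statement (S2) does not. A component blocked by the boundary can keep shrinking the radius that it shares with a non-stationary component, and Theorem 3.3(ii) shows that (S2) fails only in the presence of such a blocked component.
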